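\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\kap}{\kappa}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\bf Extraction Beyond the Mean:\\
Exact Differential-Privacy Bounds for Many Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Che, Xu and Yuan showed that under add/remove $f$-differential privacy
(DP) a secret with guessing baseline $\kap$ is extracted with probability
at most $1-f(\kap)$, and that this is attained. We determine the
worst-case probability that at least $j$ of $r$ secrets are extracted from
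one release; their bound and converse are the case $r=j=1$. For independent
secrets the probability is exactly the value of a convex program in
$O(r^2)$ variables. For independent and dependent secrets alike it has an
explicit limit: if $\kap<s\le1-\kap$, a fraction $s$ is extracted with
limiting probability $\max\{p\le 1:ps\le1-f(p\kap)\}$, wherever this
function of $s$ is continuous. At confidence $1-\beta$ the resulting sharp
entropy threshold lies $\log_2(1/\beta)$ bits below the one given by
Markov's inequality. For $(\eps,\delta)$-DP with $\kap<1/(e^\eps+1)$ we
give a closed-form bound that is tight up to a constant factor, uniformly
in $r$, $j$ and $\delta$, and we find the exact worst-case tail at the scale
$\sqrt r$. Under pure DP, the worst-case probability of exceeding the
maximal mean by $x>0$ binomial standard deviations tends to $e^{-x^2/2}$,
$1-\Phi(x)$ or $1$, according as $\kap$ is below, at or above
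$1/(e^\eps+1)$. All converses hold at every rational baseline.
\end{abstract}

\section{Introduction}

A training corpus holds many secrets, and one released model exposes them
together. An operator needs to know how likely it is that a large share of
them will be recovered. An auditor who plants many canaries in a single
run needs the same number, because it is the false-alarm probability of
the audit.

The extraction boundary of Che, Xu and Yuan \cite[Theorem~5.1]{cxy}
settles the question for one secret. If training is $f$-DP under
add/remove neighbors, and no list of $m$ guesses has prior mass above
$\kap$, then every adaptive protocol with list budget $m$ succeeds with
probability at most $1-f(\kap)$. A subset-release mechanism attains this at
each rational $\kap$. For many secrets the theorem controls only the
expected number extracted, and its authors list the Markov factor needed
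for a high-probability statement among their limitations. The multi-target
bounds of \cite{snj,mmc,swanberg} do give tails, but they compare two
values of a secret. Under add/remove privacy this comparison takes two
steps, which for small $\kap$ moves the success rate from $e^\eps\kap$ to
about $e^{2\eps}\kap$.

This paper computes the tail directly. We delete the secrets one at a time
and follow the law of the pattern of successes among those that remain.
For independent secrets, privacy amounts to a single constraint between
each two consecutive laws. Analyzing that constraint gives the worst-case
probability itself, and shows that releasing the secrets independently is
usually not the worst case.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{The joint boundary} (Section~\ref{sec:joint},
Theorem~\ref{thm:main}(i)--(ii)): a scalar recursion that bounds the tail
for every $f$, even for dependent secrets, and the exact worst case for
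independent secrets at every $r$ and $j$.
\item \textbf{The limiting probability} (Theorem~\ref{thm:main}(iii)): an
explicit limit for every $f$, with a sharp baseline threshold at a given
confidence level (Corollary~\ref{cor:threshold}).
\item \textbf{Fluctuations and a transition} (Section~\ref{sec:dp},
Theorem~\ref{thm:dp}): matching finite-sample bounds under
$(\eps,\delta)$-DP, the exact non-Gaussian tail near the mean, and a change
of behavior at $\kap=1/(e^\eps+1)$.
\end{itemize}
Section~\ref{sec:rw} compares these results with earlier work and
Section~\ref{sec:prelim} defines the game. The appendices contain the
proofs.

\section{Related Work}\label{sec:rw}

\paragraph{One secret.}
We use the $f$-DP formalism of Dong, Roth and Su \cite{drs}. Bounding
reconstruction by a prior baseline is due to Balle, Cherubin and Hayes
\cite{bch}, and the form $1-f(\kap)$ was developed in
\cite{hayes,kaissis,kulynych}. The list-budget game and its converse are
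from \cite{cxy}. Lemma~\ref{lem:gadget} builds on their subset release,
including their rule of ignoring a prefix unless it occurs exactly once.

\paragraph{Many secrets.}
Steinke, Nasr and Jagielski \cite{snj} prove binomial domination for
membership guesses under pure DP, with a correction for $\delta$.
Swanberg et al.\ \cite{swanberg} extend this to general product priors and
success criteria under replace-one neighbors. Mahloujifar, Melis and
Chaudhuri \cite{mmc} give a recursive $f$-DP bound for independent uniform
secrets, also by changing the value of one secret. We borrow their
combination of a random index, double counting and Jensen's inequality.
Their recursion runs over the number of successes in a fixed game, while
ours runs over the number of secrets present, with the allowed number of
failures held fixed.

Applied to add/remove $\eps$-DP, the replace-one approach yields the tail of
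$\Bin(r,\sigma)$, where
\begin{equation}\label{eq:sigma}
\sigma=\frac{e^{2\eps}\kap}{e^{2\eps}\kap+1-\kap}.
\end{equation}
Table~\ref{tab:compare} shows the range in which this is uninformative.

\paragraph{Generalization from privacy.}
Applying the privacy inequality to the event that many records are
overfitted is an idea used by Jung et al.\ \cite{jung}. Leaking many
records on one rare shared event is familiar from the lower bounds of
Bassily et al.\ \cite{bassily}. Lemma~\ref{lem:coin} refines the latter
idea by letting the probability of the event depend on how many secrets
are present.

\begin{table}[t]
\centering\small
\caption{Probability of extracting a fraction $s=j/r$ under add/remove
$(\eps,\delta)$-DP, where $\kap<1/(e^\eps+1)$, $\gamma=e^\eps\kap$ and
$\gamma+\delta<s<\sigma$. Here $D$ is binary relative entropy.}
\label{tab:compare}
\begin{tabular}{@{}ll@{}}
\toprule
method & bound\\
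\midrule
\cite{cxy} with Markov's inequality & $(\gamma+\delta)/s$\\
conversion to replace-one \cite{snj,mmc,swanberg} & tends to $1$\\
this paper, every $r$ & $e^{-rD(s\|\gamma)}+2\delta/(s-\gamma)$, tight up to a constant\\
this paper, $r\to\infty$ & $\delta/(s-\gamma)$, exact\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and the Game Framework}\label{sec:prelim}

\subsection{Notation and definitions}

\paragraph{Notation.}
As in \cite{cxy}, $f$ is a symmetric trade-off function. Put $g=1-f$. This
function is continuous, concave and nondecreasing on $[0,1]$, with
$\alpha\le g(\alpha)\le1$. Concavity and symmetry give, respectively,
\begin{equation}\label{eq:g}
g(\lambda\alpha)\ge\lambda g(\alpha)\quad(0\le\lambda\le1),
\qquad\quad
y\le g(\alpha)\iff1-\alpha\le g(1-y).
\end{equation}
Write $P\approx Q$ if $P(H)\le g(Q(H))$ for every event $H$. The relation
is symmetric by \eqref{eq:g}. By Jensen's inequality it extends to
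randomized tests, and it is preserved by applying a common Markov kernel
and by mixing with common weights. An algorithm $A$, defined on all finite
datasets, is $f$-DP if $A(S)\approx A(S\cup\{x\})$ for all $S$ and $x$.
For $(\eps,\delta)$-DP we have $g(\alpha)\le\delta+e^\eps\alpha$, and on a
finite space $P\approx Q$ is equivalent to
\begin{equation}\label{eq:hockey}
\sum_w\big(P(w)-e^\eps Q(w)\big)_+\le\delta,\qquad
\sum_w\big(Q(w)-e^\eps P(w)\big)_+\le\delta .
\end{equation}
For $\mu$-Gaussian DP, $g(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$, where $\Phi$
is the standard normal distribution function. We write $B_p$ for the
Bernoulli law, $B_p^t$ for its $t$-fold product, and
$D(s\|p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}$. Throughout, $0<\kap<1$ and
$1\le j\le r$.

\begin{definition}[joint extraction game]\label{def:game}
There are $r$ documents $x_i=(c_i,z_i)$ with fixed public prefixes $c_i$.
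The secrets $z_i$ lie in a countable set and have an arbitrary joint law
with the remaining corpus $S_-$. A model is drawn from
$A(S_-\cup\{x_1,\dots,x_r\})$. Using the model and $S_-$, a protocol
outputs lists $\Lambda_1,\dots,\Lambda_r$ of size at most $m$. Put
$W_i=\mathbf 1\{z_i\in\Lambda_i\}$ and $N=\sum_iW_i$. The instance has
\emph{baseline at most $\kap$} if, for every $i$, almost surely
\[
\sup_{|\Lambda|\le m}\Pr[z_i\in\Lambda\mid S_-,z_{-i}]\le\kap .
\]
The secrets are called \emph{independent} if they are independent given
$S_-$. Let $V_r(j)$ be the supremum of $\Pr[N\ge j]$ over all $f$-DP
algorithms and all priors, budgets and protocols with baseline at most
$\kap$.
\end{definition}

\begin{definition}[deletion chain]
A \emph{chain} is a sequence $\nu_0,\dots,\nu_r$, with $\nu_t$ an
exchangeable law on $\{0,1\}^t$, such that
\[
\nu_t\approx\nu_{t-1}\otimes B_\kap\qquad(1\le t\le r).
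\]
Let $C_r(j)$ be the maximum, over the compact set of chains, of the
$\nu_r$-probability of at least $j$ ones.
\end{definition}

\subsection{Threat model}

The protocol may read the whole model, so adaptive prompting with any
decoding rule is included. Following \cite{cxy}, each baseline is
conditional on all other training documents, so dependence among secrets
is accounted for in $\kap$. Our converses use only independent uniform
secrets and one black-box query per prefix.

\section{The Joint Extraction Boundary}\label{sec:joint}

\subsection{The bound and its converse}

The limit is described by two numbers: the probability $p$ of a large
leak, and its probability $q$ after one secret is deleted. For
$\kap\le s\le1$, call $(p,q)$ \emph{admissible for $s$} if
$0\le q\le p\le1$ and
\begin{equation}\label{eq:adm}
ps\le g(q\kap),\qquad q(1-\kap)\le g\big(p(1-s)\big),\qquad p\le g(q).
\end{equation}
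Let $\Psi(s)$ be the largest $p$ in an admissible pair. The function $\Psi$
is nonincreasing.

\begin{theorem}\label{thm:main}
Consider the game of Definition~\ref{def:game} under add/remove $f$-DP.

\textbf{(i)} Put $b=r-j$, and define
\[
U_b(b)=1,\qquad
U_t(b)=\min\Big\{1,\ \frac{t}{t-b}\,g\big(\kap\,U_{t-1}(b)\big)\Big\}
\quad(t>b).
\]
Then $V_r(j)\le U_r(b)$.

\textbf{(ii)} For independent secrets, $\Pr[N\ge j]\le C_r(j)$. If
$\kap=m/M$, equality is attained with list budget $m$ and independent
secrets uniform on $M$ values.

\textbf{(iii)} For $\kap<s<1$,
\[
\Psi(s+)\le\liminf_{r\to\infty}C_r(\lceil sr\rceil),\qquad
\limsup_{r\to\infty}V_r(\lceil sr\rceil)\le\Psi(s).
\]
Hence, for rational $\kap$, both sequences tend to $\Psi(s)$ wherever
$\Psi$ is right-continuous. This excludes at most countably many $s$, and
none under Gaussian DP or $(\eps,\delta)$-DP with $\mu,\delta>0$. If
$s\le1-\kap$, then
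\begin{equation}\label{eq:simple}
\Psi(s)=\max\{p\in[0,1]:\ ps\le1-f(p\kap)\},
\end{equation}
and the recursion is asymptotically sharp:
$\limsup_rU_r(r-\lceil sr\rceil)\le\Psi(s)$.
\end{theorem}

\begin{lemma}[joint subset release]\label{lem:gadget}
Let $\kap=m/M$. For every chain there is an algorithm, $f$-DP on all
datasets, and a protocol with budget $m$ for which $(W_1,\dots,W_r)$ has
law exactly $\nu_r$ when the secrets are independent and uniform on
$\{1,\dots,M\}$.
\end{lemma}

Proofs are in Appendix~\ref{app:main}. At $r=j=1$ we have
$U_1(0)=C_1(1)=1-f(\kap)$, which is \cite[Theorem~5.1(i)--(ii)]{cxy}.
Formula \eqref{eq:simple} contains their boundary as the condition for
$p=1$, and gives the probability of every larger fraction up to $1-\kap$.
For example, take $1$-Gaussian DP and $\kap=0.01$. Markov's inequality
bounds the probability of extracting half the secrets by about $0.18$. The
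exact limit is about $0.0015$.

\begin{remark}[computing the exact value]
Let $n_t(a)$ be the $\nu_t$-probability of exactly $a$ ones. Given the last
bit and the number $a$ of ones among the other bits, both $\nu_t$ and
$\nu_{t-1}\otimes B_\kap$ are uniform. So the chain condition is
$P_t\approx Q_t$ on the $2t$ points $(a,1),(a,0)$ with $0\le a<t$, where
\begin{align*}
P_t(a,1)&=\tfrac{a+1}{t}\,n_t(a+1),& Q_t(a,1)&=\kap\,n_{t-1}(a),\\
P_t(a,0)&=\tfrac{t-a}{t}\,n_t(a),& Q_t(a,0)&=(1-\kap)\,n_{t-1}(a).
\end{align*}
Maximizing $\sum_{a\ge j}n_r(a)$ is a convex program in $O(r^2)$
variables. Under $(\eps,\delta)$-DP, \eqref{eq:hockey} makes it a linear
program with $O(r^2)$ variables and constraints.
\end{remark}

\subsection{The threshold at a given confidence}

The one-secret threshold of \cite{cxy} at risk $\tau$ is
$\alpha^*(\tau)=\sup\{\alpha:g(\alpha)\le\tau\}$. Markov's inequality
certifies $\Pr[N\ge sr]\le\beta$ when $\kap\le\alpha^*(\beta s)$. With many
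secrets, the true threshold is larger by exactly the factor $1/\beta$.

\begin{corollary}\label{cor:threshold}
Let $s,\beta\in(0,1)$, $\beta s\ge g(0)$ and $\kap<\min\{s,1-s\}$. For all
sufficiently large $r$,
\[
V_r(\lceil sr\rceil)<\beta\ \text{ if }\ \kap<\frac{\alpha^*(\beta s)}{\beta},
\qquad
V_r(\lceil sr\rceil)>\beta\ \text{ if }\ \kap>\frac{\alpha^*(\beta s)}{\beta}.
\]
\end{corollary}

Conditional min-entropy at least $H$ gives baseline at most $m2^{-H}$, with
equality for uniform priors. Under $(\eps,\delta)$-DP with
$\delta/\beta<s\le1/2$, the threshold therefore reads
\[
H^*(s,\beta)=\eps\log_2e+\log_2\frac{m}{s-\delta/\beta}.
\]

\section{Fluctuations under Pure and Approximate DP}\label{sec:dp}

When $\delta$ is small compared with $r^{-1/2}$, the limit $\Psi$ does not
describe the tail near the mean. The next theorem covers this range. Fix
$\eps>0$ and write
\[
\gamma=e^\eps\kap,\qquad v=\gamma(1-\gamma),\qquad\kap_c=\frac1{e^\eps+1}.
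\]

\begin{theorem}\label{thm:dp}
Let $\kap$ be rational. Under $(\eps,\delta)$-DP the following hold, and
they also hold with $C_r$ in place of $V_r$.

\textbf{(i) Finite samples.} If $s=j/r>\gamma$, then
\begin{equation}\label{eq:finite}
V_r(j)\le\min\Big\{1,\ e^{-rD(s\|\gamma)}+\frac{2\delta}{s-\gamma}\Big\}.
\end{equation}
If also $\kap<\kap_c$, then $V_r(j)$ is at least $c$ times the right side,
where $c>0$ depends only on $\eps$ and $\kap$.

\textbf{(ii) The tail near the mean.} Let $\kap<\kap_c$ and $r\to\infty$,
with $(j-r\gamma)/\sqrt{rv}\to x>0$ and
$\delta\sqrt{r/v}\to d\in[0,\infty)$. Then
\[
V_r(j)\longrightarrow
e^{-x^2/2}\Big(1+\int_0^x\min\{u,d\}\,e^{u^2/2}\,\mathrm du\Big).
\]

\textbf{(iii) The transition.} Let $\delta=0$. If $\kap=\kap_c$, then
$V_r(j)=\Pr[\Bin(r,\gamma)\ge j]$ for all $r,j$. If $\kap>\kap_c$, then
$g(\kap)<\sigma$, with $\sigma$ as in \eqref{eq:sigma}, and
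\[
\Psi(s)=\frac{g(\kap)-\kap}{s-\kap}\quad\text{for }g(\kap)<s\le\sigma,
\qquad\Psi(s)=0\quad\text{for }s>\sigma.
\]
Consequently, for $x>0$ and
$j=\big\lceil rg(\kap)+x\sqrt{rg(\kap)(1-g(\kap))}\,\big\rceil$,
\[
\lim_{r\to\infty}V_r(j)=
\begin{cases}
e^{-x^2/2},&\kap<\kap_c,\\
1-\Phi(x),&\kap=\kap_c,\\
1,&\kap>\kap_c.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:dp}; its upper bounds hold for every real
$\kap$. Below $\kap_c$, a release with success rate $\gamma$ uses the full
privacy budget on successes and has room to spare on failures. Our
construction uses that room to hold the number of failures near a chosen
value. It then matches the Chernoff bound up to a constant, whereas a
binomial tail at a fixed $s\in(\gamma,1)$ is smaller by a factor of order
$\sqrt r$. Above $\kap_c$, even pure DP allows the extracted fraction to
exceed $g(\kap)$ by a constant with constant probability.

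For a numerical comparison, take $\eps=2$, $\delta=10^{-6}$, $\kap=0.01$
and $r=1000$. By \eqref{eq:finite}, at least $150$ secrets are extracted
with probability below $3\cdot10^{-5}$. Markov's inequality gives about
$0.49$, and $\Bin(r,\sigma)$ has mean about $355$.

\begin{remark}[audit interface]
An auditor might test pure $\eps$-DP by comparing $N$ with
$\Bin(r,1-f(\kap))$. By part (iii), at nominal level $5\%$ the worst-case
false-alarm rate of this test tends to about $26\%$ below $\kap_c$ and to
$100\%$ above it. Rejecting when $N\ge j$, for a $j$ with
$U_r(r-j)\le\beta$, has level $\beta$ at every $r$. For independent uniform
canaries, the least $j$ with $C_r(j)\le\beta$ is the smallest valid cutoff.
\end{remark}

\section{Discussion and Conclusion}

The results have three limits. The exact finite-$r$ value is given by a
convex program, and we prove its optimality only for independent secrets.
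The worst case is taken over priors with a given baseline, so a particular
non-uniform prior may be safer. Finally, the extremal algorithms are
designed for the purpose, and we make no claim that ordinary private
training behaves like them. We leave open the exact finite-$r$ value for
dependent secrets, and the analogue of Theorem~\ref{thm:dp}(ii) at
$\kap=\kap_c$ with $d>0$.

Within these limits, the two inputs of the one-secret boundary, $f$ and
$\kap$, also determine the worst-case probability of a leak of any size.

\section*{Ethical Considerations}
The work is mathematical and uses no personal data or deployed system.
Every algorithm constructed here satisfies its stated privacy guarantee.

\appendix

\section{Proofs for Theorem~\ref{thm:main}}\label{app:main}

For $T\subseteq\{1,\dots,r\}$, let $\mathbb P_T$ be the joint law of $S_-$,
all $r$ secrets and all $r$ lists when the model is trained only on
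$S_-\cup\{x_i:i\in T\}$. The protocol is unchanged. For $i\in T$ we use two
facts.
\begin{itemize}
\item[(A1)] $\mathbb P_T\approx\mathbb P_{T\setminus i}$. To see this,
condition on $(S_-,z)$, apply privacy and post-processing, and mix.
\item[(A2)] Under $\mathbb P_{T\setminus i}$, the secret $z_i$ is
independent of the lists given $(S_-,z_{-i})$, since the lists are
generated from $(S_-,z_{-i})$ and fresh randomness.
\end{itemize}

\subsection{Three deletion inequalities and part (i)}

Let $F_t(b)$ be the $\mathbb P_T$-probability of at most $b$ failures among
the indices in $T$, averaged over all $T$ of size $t$.

\begin{lemma}\label{lem:three}
For $0\le b<t\le r$,
\begin{align}
(1-b/t)\,F_t(b)&\le g\big(\kap F_{t-1}(b)\big),\label{eq:d1}\\
(1-\kap)\,F_{t-1}(b)&\le g\big(\tfrac{b+1}{t}F_t(b+1)\big),\label{eq:d2}\\
F_t(b)&\le g\big(F_{t-1}(b)\big).\label{eq:d3}
\end{align}
\end{lemma}

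\begin{proof}
Draw $T$ uniformly of size $t$ and $i$ uniformly in $T$. Let $Y$ count the
failures in $T\setminus i$. Let $P$ and $Q$ be the laws of $(Y,W_i)$ when
the experiment follows $\mathbb P_T$ and $\mathbb P_{T\setminus i}$,
respectively. Then $P\approx Q$ by (A1).

The set $T\setminus i$ is uniform of size $t-1$, so $Q(Y\le b)=F_{t-1}(b)$.
The variable $Y$ is determined by the lists and $z_{-i}$. Hence (A2) and
the baseline give
\[
Q(Y\le b,W_i=1)\le\kap F_{t-1}(b),\qquad
Q(Y\le b,W_i=0)\ge(1-\kap)F_{t-1}(b).
\]
In the first experiment, $i$ is uniform in $T$ given $T$, the secrets and
the lists. If $T$ contains $y$ failures, the event $\{Y\le b,W_i=1\}$ has
conditional probability $(1-y/t)\mathbf 1\{y\le b\}$, and
$\{Y\le b,W_i=0\}$ has conditional probability
$(y/t)\mathbf 1\{y\le b+1\}$. Therefore
\[
P(Y\le b,W_i=1)\ge(1-b/t)F_t(b),\qquad
P(Y\le b,W_i=0)\le\tfrac{b+1}tF_t(b+1).
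\]
Also $P(Y\le b)\ge F_t(b)$. Apply $P\approx Q$ to these three events, with
the roles of $P$ and $Q$ exchanged for the second.
\end{proof}

Since $F_b(b)=1$, induction with \eqref{eq:d1} gives $F_t(b)\le U_t(b)$. As
$F_r(r-j)=\Pr[N\ge j]$, part (i) follows.\qed

\subsection{Proof of Lemma~\ref{lem:gadget} and part (ii)}

\emph{The release.} Use distinct prefixes of equal length, single-token
secrets in $\{1,\dots,M\}$, and a corpus $S_-$ that avoids these prefixes.
On an arbitrary dataset, call $i$ \emph{active} if there is exactly one
document of the form $(c_i,z)$ with $z\in\{1,\dots,M\}$, counting
multiplicity. Denote its secret by $z_i$, and let $T$ be the active set.

Draw $(w_i)_{i\in T}\sim\nu_{|T|}$. Then draw $m$-subsets $\Lambda_i$ of
$\{1,\dots,M\}$ independently as follows. For active $i$, the set is
uniform among those containing $z_i$ if $w_i=1$, and among those avoiding
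$z_i$ if $w_i=0$. For inactive $i$, it is uniform among all $m$-subsets.
Release a model whose next-token law at $c_i$ is uniform on $\Lambda_i$ and
which is fixed elsewhere. One query per prefix reveals the lists. In the
game every index is active, so the success pattern has law $\nu_r$.

\emph{Privacy.} Adding or removing a document either preserves the active
set and its secrets, or changes the status of one index $i$. In the first
case the output laws agree. In the second, the active sets are $T$ and
$T\setminus i$, and the secrets on $T\setminus i$ agree. Let $z_i$ be the
secret on the side where $i$ is active. A uniform $m$-subset can be
generated by drawing $w_i\sim B_{m/M}$ and using the active rule with
$z_i$. By exchangeability, the two output laws are therefore the images of
$\nu_{|T|}$ and $\nu_{|T|-1}\otimes B_\kap$ under one kernel. The chain
condition proves the lemma.

\emph{Every independent instance is dominated by a chain.} Let $\pi_i$ be
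the law of $z_i$ given $S_-$. Add independent uniform variables
$\xi_i\in[0,1]$ to every experiment. Set $W_i'=1$ if
\[
z_i\in\Lambda_i\quad\text{or}\quad
\xi_i\le\frac{\kap-\pi_i(\Lambda_i)}{1-\pi_i(\Lambda_i)},
\]
and $W_i'=0$ otherwise. Then $W_i'\ge W_i$. Under
$\mathbb P_{T\setminus i}$, condition on $S_-$, the lists, $z_{-i}$ and
$\xi_{-i}$. These determine $W'_{-i}$. By (A2) and independence, $z_i$
still has law $\pi_i$, so $W_i'\sim B_\kap$.

Draw a uniform ordered tuple $(i_1,\dots,i_t)$ of distinct indices, and
let $\nu_t$ be the law of $(W'_{i_1},\dots,W'_{i_t})$ under
$\mathbb P_{\{i_1,\dots,i_t\}}$. It is exchangeable. Under
$\mathbb P_{\{i_1,\dots,i_{t-1}\}}$ the same vector has law
$\nu_{t-1}\otimes B_\kap$. By (A1), $(\nu_t)$ is a chain. Since
$N\le\sum_iW_i'$, we get $\Pr[N\ge j]\le C_r(j)$. Lemma~\ref{lem:gadget}
applied to an optimal chain gives equality.\qed

\subsection{Proof of part (iii)}

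\begin{lemma}[shared-coin chains]\label{lem:coin}
Let $s\ge\kap$ and $0\le q\le p\le1$. The pair $(p,q)$ is admissible for $s$
if and only if
\begin{equation}\label{eq:threepoint}
\big(ps,\ p(1-s),\ 1-p\big)\approx\big(q\kap,\ q(1-\kap),\ 1-q\big).
\end{equation}
In that case, for every $r$ there is a chain with
$\nu_r=pB_s^r+(1-p)B_\kap^r$.
\end{lemma}

\begin{proof}
Call the two laws $P,Q$ and number the atoms $1,2,3$. The inequalities
$P(H)\le g(Q(H))$ for $H=\{1\},\{1,3\},\{1,2\}$ are those of
\eqref{eq:adm}, using the symmetry in \eqref{eq:g} for $\{1,3\}$. For
$H=\{3\}$ and $H=\{2,3\}$ we have $P(H)\le Q(H)$. For $H=\{2\}$,
admissibility gives
$p(1-s)\le(1-s)g(q)\le g((1-s)q)\le g((1-\kap)q)$. This proves the
equivalence.

If $p=0$, take $\nu_t=B_\kap^t$. Otherwise put $p_t=p(q/p)^{r-t}$, with
$0^0=1$, and $\nu_t=p_tB_s^t+(1-p_t)B_\kap^t$. The pair $(p_t,p_{t-1})$ is
$(p,q)$ scaled by a factor in $[0,1]$, so it is admissible by
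\eqref{eq:g}. Consider the kernel that sends atom $1$ to a sample of
$B_s^{t-1}$ followed by a one, atom $2$ to such a sample followed by a
zero, and atom $3$ to a sample of $B_\kap^t$. It maps the laws
\eqref{eq:threepoint} for $(p_t,p_{t-1})$ to $\nu_t$ and
$\nu_{t-1}\otimes B_\kap$.
\end{proof}

\emph{Step 1 (lower bound).} For $s<s'<1$, Lemma~\ref{lem:coin} gives
$C_r(\lceil sr\rceil)\ge\Psi(s')\Pr[\Bin(r,s')\ge sr]$. Let $r\to\infty$ and
then $s'\downarrow s$.

\emph{Step 2 (upper bound).} Define
\[
p=\lim_{\eta\downarrow0}\ \sup\{V_r(j):r\ge1/\eta,\ (s-\eta)r\le j\le r\}.
\]
Along any sequence with $r\to\infty$ and $\liminf j/r\ge s$ we have
$\limsup V_r(j)\le p$. Choose one such sequence, together with instances,
for which $F_r(b)\to p$, where $b=r-j$. Pass to a subsequence on which
$F_{r-1}(b)$ converges, say to $q$.

Deleting a secret leaves an instance with $r-1$ secrets and baseline at
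most $\kap$, because dropping a conditioning variable averages the
conditional priors. Hence $F_{r-1}(b)\le V_{r-1}(j-1)$, and so $q\le p$.
Likewise $F_r(b+1)\le V_r(j-1)$, so $\limsup F_r(b+1)\le p$. Taking limits
in \eqref{eq:d1}--\eqref{eq:d3} at $t=r$ now gives \eqref{eq:adm}. Thus
$p\le\Psi(s)$.

For rational $\kap$, part (ii) gives $C_r\le V_r$, so Steps 1 and 2 prove
convergence at points of right-continuity.

\emph{Step 3 (right-continuity).} A monotone function has at most
countably many discontinuities. Suppose $g(0)>0$, as for $\delta>0$, or $g$
is strictly concave, as for Gaussian DP. Then
$g(\lambda\alpha)>\lambda g(\alpha)$ whenever $0<\lambda<1$ and
$g(\alpha)>0$. If $(p,q)$ is admissible for $s<1$ and $p>0$, the right
sides of the first two inequalities in \eqref{eq:adm} are positive. So
$(\lambda p,\lambda q)$ satisfies both strictly, and it is admissible for
some $s'>s$. Letting $\lambda\uparrow1$ gives $\Psi(s+)=\Psi(s)$.

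\emph{Step 4 (the case $s\le1-\kap$).} Admissibility implies
$ps\le g(p\kap)$. Conversely, assume this inequality. The concave function
$g(\alpha)-\alpha$ is at least $p(s-\kap)$ at $\alpha=p\kap$, and by
\eqref{eq:g} also at $\alpha=1-ps$. The point $p(1-s)$ lies between these
two. Hence $g(p(1-s))\ge p(1-\kap)$, so $(p,p)$ is admissible. This proves
\eqref{eq:simple}.

Finally, define $p$ as in Step 2 with $U_r(r-j)$ in place of $V_r(j)$. The
array $U$ satisfies \eqref{eq:d1}, so the same limit argument gives
$ps\le g(p\kap)$. By \eqref{eq:simple}, $p\le\Psi(s)$.\qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

By concavity, the set in \eqref{eq:simple} is the interval $[0,\Psi(s)]$,
and $g$ is strictly increasing wherever it is below $1$. If
$\beta\kap<\alpha^*(\beta s)$, then $g(\beta\kap)<\beta s$, so
$\Psi(s)<\beta$. Step 2 gives the first claim.

If $\beta\kap>\alpha^*(\beta s)$, choose a rational $\kap'\le\kap$ with
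$g(\beta\kap')>\beta s$. By continuity, there are $p\in(\beta,1)$ and
$s'\in(s,1-\kap')$ with $ps'\le g(p\kap')$. Apply \eqref{eq:simple}, Step 1
and Lemma~\ref{lem:gadget} at baseline $\kap'$.\qed

\section{Proofs for Theorem~\ref{thm:dp}}\label{app:dp}

Write $E=e^\eps$ and $b=r-j$. Since $C_r\le V_r$, it suffices to bound $V_r$
from above and $C_r$ from below. We use three standard facts.
\begin{itemize}
\item[(B1)] The local limit theorem \cite[Ch.~VII]{petrov}: for fixed
$0<\gamma<1$, as $t\to\infty$,
\[
\sup_{y\in\mathbb Z}\Big|\sqrt{2\pi tv}\,\Pr[\Bin(t,1-\gamma)=y]
-e^{-(y-t(1-\gamma))^2/(2tv)}\Big|\to0 .
\]
In particular, every point probability is $O(1/\sqrt{t+1})$.
\item[(B2)] For $0<j<r$,
$\Pr[\Bin(r,\gamma)=j]\ge e^{-rD(j/r\|\gamma)}/\sqrt{8j(r-j)/r}$, by the
binomial coefficient estimate in \cite[Ch.~10]{ms}. For $j=r$ the
probability equals $e^{-rD(1\|\gamma)}$.
\item[(B3)] An integer mean of a binomial law is also its median
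\cite{kb}, so $\Pr[\Bin(r,j/r)\ge j]\ge1/2$.
\end{itemize}

\subsection{Upper bounds in parts (i) and (ii)}

Put $s_t=1-b/t$ and $\Pi_i=\prod_{t=i+1}^r(\gamma/s_t)$. By \eqref{eq:d1},
$s_tF_t(b)\le\delta+\gamma F_{t-1}(b)$. Iterating from $F_k(b)\le1$, for
any $b\le k<r$, gives
\begin{equation}\label{eq:unroll}
V_r(j)\le\Pi_k+\delta\sum_{i=k+1}^r\frac{\Pi_i}{s_i}.
\end{equation}

\emph{Part (i).} Let $t^*=b/(1-\gamma)<r$ and $k=\lfloor t^*\rfloor$. For
real $t>t^*$, the function $\ln(s_t/\gamma)$ is positive and nondecreasing.
It is the derivative of $tD(s_t\|\gamma)$, which tends to $0$ as
$t\downarrow t^*$. Hence
\[
-\ln\Pi_k\ge\int_{t^*}^r\ln(s_t/\gamma)\,\mathrm dt=rD(s\|\gamma).
\]
For the sum, the identity $(\Pi_i/s_i)(s_i-\gamma)=\Pi_i-\Pi_{i-1}$ gives
$\sum_{i>k}(\Pi_i/s_i)(s_i-\gamma)\le1$. On $k<i\le r$, both
$\Pi_i/s_i=\Pi_{i-1}/\gamma$ and $s_i-\gamma$ are nondecreasing. The second
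sequence is positive and concave, so its average is at least
$(s-\gamma)/2$. Chebyshev's sum inequality now gives
$\sum_{i>k}\Pi_i/s_i\le2/(s-\gamma)$, which proves \eqref{eq:finite}.

\emph{Part (ii).} Define
\[
J(u)=1+\int_0^{\max\{u,0\}}\min\{y,d\}\,e^{y^2/2}\,\mathrm dy,
\qquad
\Delta=\frac{1-\gamma}{\sqrt{rv}}=\frac1\gamma\sqrt{\frac vr}.
\]
The claimed limit is $e^{-x^2/2}J(x)$. It equals $1$ for $x\le d$, so
assume $x>d$. The points $u_t=(t(1-\gamma)-b)/\sqrt{rv}$ have spacing
$\Delta$, and $u_r\to x$. Let $k$ be the first index with $u_k\ge d$. For
large $r$ we have $b\le k<r$ and $r-k=O(\sqrt r)$. Uniformly for
$k<t\le r$,
\[
\ln(s_t/\gamma)=u_t\Delta+O(1/r),\qquad\delta/s_t=(d+o(1))\Delta .
\]
So $\Pi_i=e^{-(x^2-u_i^2)/2}+o(1)$ uniformly for $k\le i\le r$. The right
side of \eqref{eq:unroll} therefore tends to
\[
e^{-x^2/2}\Big(e^{d^2/2}+d\int_d^xe^{u^2/2}\,\mathrm du\Big)=e^{-x^2/2}J(x).
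\]

\subsection{Chains that pin the number of failures}

Assume $\kap<\kap_c$. Then $\rho=(1-\gamma)/(1-\kap)$ lies in $(1/E,1)$.
Fix $\lambda\in(1/(E\rho),1)$, depending only on $\eps$ and $\kap$. Note
that $\rho\lambda>1/E$ and $E\lambda/\rho>1$. For an integer $h\ge0$, define
a measure on $\{0,1\}^t$ and its total mass by
\[
\chi_t(w)=B_\gamma^t(w)\,\lambda^{|y(w)-h|},\qquad Z_t=\sum_w\chi_t(w),
\]
where $y(w)$ is the number of zeros in $w$.

\begin{lemma}[pinned chains]\label{lem:pin}
Let $0<a_0\le\dots\le a_r$ satisfy $\omega_t:=a_tZ_t<1$ for all $t$.
Suppose that for $1\le t\le r$,
\[
\text{\emph{(a)}}\ \ \frac{a_t}{a_{t-1}}\le\frac{E\lambda}{\rho},\qquad
\text{\emph{(b)}}\ \ \gamma(a_t-a_{t-1})Z_{t-1}\le\delta,\qquad
\text{\emph{(c)}}\ \ \frac1E\le\frac{1-\omega_t}{1-\omega_{t-1}}\le E .
\]
Then $\nu_t=a_t\chi_t+(1-\omega_t)B_\kap^t$ is a chain for
$(\eps,\delta)$-DP.
\end{lemma}

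\begin{proof}
Each $\nu_t$ is an exchangeable probability law. Positive parts are
subadditive, so we may bound the sums in \eqref{eq:hockey} for the two
components separately. The $B_\kap^t$ components contribute zero by (c).

Compare $a_t\chi_t$ with $a_{t-1}\chi_{t-1}\otimes B_\kap$. On a word ending
in zero their ratio is $(a_t/a_{t-1})\rho\lambda^{\pm1}$. It lies in
$[1/E,E]$ by (a) and $\rho\lambda>1/E$, so such words contribute zero. On a
word ending in one the ratio is $Ea_t/a_{t-1}\ge E$. These words contribute
zero to the second sum in \eqref{eq:hockey}, and exactly
$\gamma(a_t-a_{t-1})Z_{t-1}$ to the first. Now use (b).
\end{proof}

\subsection{Lower bound in part (i)}

\emph{The exponential term.} Take $h=b$. The variable $\Bin(t,1-\gamma)$
can equal $y$ only if $t\ge y$. By (B1), it therefore does so with
probability $O(1/\sqrt{y+1})$, uniformly in $t$. Since
$(b+1)/(y+1)\le1+|y-b|$, summing against $\lambda^{|y-b|}$ gives
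$Z_t\le K/\sqrt{b+1}$ for all $t$, with $K$ depending only on $\eps$ and
$\kap$.

Use the constant sequence $a_t=(1-1/E)\sqrt{b+1}/K$. Conditions (a) and (b)
are immediate, and (c) holds because $1-\omega_t\in[1/E,1]$. By (B2) and
$j(r-j)/r\le b$,
\[
C_r(j)\ge a_r\Pr[\Bin(r,\gamma)=j]
\ge\frac{1-1/E}{\sqrt8\,K}\,e^{-rD(s\|\gamma)}.
\]

\emph{The $\delta$ term.} Let $\ell=1-\kap-\gamma\in(0,1)$ and
$p=q=\min\{1,\ell\delta/(s-\gamma)\}$. For the pair \eqref{eq:threepoint},
the two sums in \eqref{eq:hockey} are
\[
p(s-\gamma)\qquad\text{and}\qquad p\big(1-\kap-E(1-s)\big)_+ .
\]
The first is at most $\delta$. If $s\le1-\kap$, the second is at most the
first, because $(s-\gamma)-(1-\kap-E(1-s))=(E-1)(1-\kap-s)$. If
$s>1-\kap$, then $s-\gamma>\ell$, and the second is at most $p\le\delta$.
Lemma~\ref{lem:coin} and (B3) give $C_r(j)\ge p/2$.

The larger of the two lower bounds is at least a constant times the right
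side of \eqref{eq:finite}.\qed

\subsection{Lower bound in part (ii)}

Take $h=b-\lfloor r^{1/4}\rfloor$, and now put
\[
u_t=\frac{t(1-\gamma)-h}{\sqrt{rv}},\qquad
Z^*=\frac{1+\lambda}{(1-\lambda)\sqrt{2\pi rv}} .
\]
Again the $u_t$ have spacing $\Delta$, and $u_r\to x$.

\emph{Step 1 (the masses).} We claim that
\begin{equation}\label{eq:Z}
\max_{0\le t\le r}\big|Z_t/Z^*-e^{-u_t^2/2}\big|\to0 .
\end{equation}
Note that $h=r(1-\gamma)+O(\sqrt r)$. For $t\le h/2$ we have
$Z_t\le\lambda^{h/2}$ and $u_t\le-h/(2\sqrt{rv})$, so both terms tend to
zero uniformly.

For $t>h/2$ the ratio $r/t$ is bounded. Apply (B1) at $y=h+k$ and sum over
$k\in\mathbb Z$ with weights $\lambda^{|k|}$. Replacing $h+k$ by $h$ changes
the Gaussian factor by $O(|k|/\sqrt t)$, and $\sum_k|k|\lambda^{|k|}$ is
finite. Hence, uniformly,
\[
Z_t/Z^*=\sqrt{r/t}\;e^{-(r/t)u_t^2/2}+o(1).
\]
If $|u_t|\le r^{1/4}$, then $t/r=1+O(r^{-1/4})$, and the right side is
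$e^{-u_t^2/2}+o(1)$. Otherwise both it and $e^{-u_t^2/2}$ are $o(1)$. This
proves \eqref{eq:Z}.

\emph{Step 2 (the chain).} Fix $\eta\in(0,1)$ and set
$a_t=(1-\eta)J(u_t)/Z^*$, a positive nondecreasing sequence. For large $r$,
all $u_t$ lie in $(-\infty,x+1]$. On that interval $J$ is bounded and
Lipschitz, and $1\le J(u)\le e^{u^2/2}$. Thus $a_t/a_{t-1}\to1$ uniformly,
which gives (a). By \eqref{eq:Z}, uniformly in $t$,
\[
\omega_t=(1-\eta)J(u_t)e^{-u_t^2/2}+o(1)\le1-\eta/2 .
\]
The function $J(u)e^{-u^2/2}$ is uniformly continuous on the same interval,
so $\omega_t-\omega_{t-1}\to0$ uniformly. This gives (c).

The left side of (b) vanishes if $d=0$ or $u_t\le0$. Otherwise
$u_{t-1}\in[-\Delta,x+1]$, so \eqref{eq:Z} gives
$Z_{t-1}/Z^*=(1+o(1))e^{-u_t^2/2}$ uniformly. Also
$J(u_t)-J(u_{t-1})\le d\Delta e^{u_t^2/2}$. For large $r$, therefore,
\[
\gamma(a_t-a_{t-1})Z_{t-1}\le(1-\eta)(1+o(1))\,d\sqrt{v/r}\le\delta .
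\]
So Lemma~\ref{lem:pin} applies.

\emph{Step 3 (the value).} The measure $a_r\chi_r$ gives mass at most
$a_r\lambda^{\lfloor r^{1/4}\rfloor}$ to words with more than $b$ zeros.
This is $o(1)$, because $a_r=O(\sqrt r)$. Hence
$C_r(j)\ge\omega_r-o(1)\to(1-\eta)e^{-x^2/2}J(x)$. Let
$\eta\downarrow0$.\qed

\subsection{Proof of part (iii)}

Let $\delta=0$. For $\kap\ge\kap_c$ we have $g(\kap)=1-(1-\kap)/E$.

\emph{The critical baseline.} The upper bound is the domination argument
of \cite{snj,swanberg}, which we repeat to cover dependent secrets. Let $P$
and $Q$ be the laws of $(W_{-i},W_i)$ with all secrets present and with
$x_i$ deleted. By (A1) and (A2), for every pattern $w$,
\[
P(w,1)\le E\kap\,Q(W_{-i}=w),\qquad
P(w,0)\ge E^{-1}(1-\kap)\,Q(W_{-i}=w).
\]
So $\Pr[W_i=1\mid W_{-i}]\le\sigma$. The same bound holds given only
$W_1,\dots,W_{i-1}$, and a sequential coupling shows that $\Bin(r,\sigma)$
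stochastically dominates $N$. At $\kap=\kap_c$ we have
$\sigma=\gamma=g(\kap)$. Since $B_{g(\kap)}\approx B_\kap$, the sequence
$\nu_t=B_\gamma^t$ is a chain, and it attains the bound.

\emph{Above the critical baseline.} The inequality $g(\kap)<\sigma$ is
equivalent to $E<E^2\kap+1-\kap$, which is $\kap>\kap_c$. Let
$g(\kap)<s\le1$ and $\theta=E(1-s)/(1-\kap)<1$. By Lemma~\ref{lem:coin}, an
admissible pair satisfies
\[
ps\le Eq\kap,\qquad q\le\theta p,\qquad1-q\le E(1-p).
\]
If $p>0$, the first two inequalities force $s\le E\theta\kap$, that is,
$s\le\sigma$. The last two force
\[
p\le\frac{E-1}{E-\theta}=\frac{g(\kap)-\kap}{s-\kap}.
\]
Conversely, for $s\le\sigma$, take this value of $p$ and $q=\theta p$. The
three likelihood ratios in \eqref{eq:threepoint} are
$s/(\theta\kap)\in[1,E]$, $1/E$ and $1/E$, so the pair is admissible. This
proves the formula for $\Psi$.

\emph{The three limits.} The first is part (ii) with $d=0$. The second is
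the central limit theorem. For the third, $j/r\to g(\kap)$, so
Theorem~\ref{thm:main}(iii) gives $\liminf C_r(j)\ge\Psi(s+)$ for every
$s\in(g(\kap),\sigma)$. This tends to $1$ as $s\downarrow g(\kap)$.\qed

\end{document}
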